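# Two-Stage Regularization Restores Root-$n$ Efficiency to Regression with Long Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

When the covariates and the noise of a regression both have long memory, ordinary least squares (OLS) may converge at an arbitrarily slow polynomial rate. The known root-$n$ remedies filter the data, which contemporaneous exogeneity does not permit. We show that the root-$n$ rate can be recovered without filtering. For data that are an unknown function of a Gaussian vector process, we compute the semiparametric information on the coefficients. It is nonsingular unless a linear combination of the covariates lies in an explicit finite-dimensional space. When long memory enters additively, that combination must be Gaussian. The efficiency bound is approached by fitting OLS with superfluous features and removing them by two-stage regularization. The estimator has Student $t$ confidence intervals and estimates no memory parameter. Imposing the same prior by a penalty merely returns OLS.

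## 1 Introduction

Time series regressions are often identified only by contemporaneous exogeneity, $\mathbb E[\varepsilon_t|X_t]=0$. Filtering destroys this condition, so generalized least squares may be inconsistent, and practitioners settle for OLS. Buchweitz, Ahal, Papish and Adini [5] sought a more efficient estimator that remains consistent in this setting. They proposed two-stage regularization (2REG), which combines a prior with the sampling distribution of OLS, and argued that it is preferable to penalizing the squared error. Two questions remain. How well can any estimator do under contemporaneous exogeneity, and how much can 2REG gain over a penalty?

We answer the first question, and show that the gain can be a power of the sample size. Regress $y_t$ on $q$ features of $X_t$, the first $p$ of which are the covariates themselves, and call the OLS fit $\hat\gamma$. The other coefficients are known to be zero. Take a prior that is flat on the first $p$ coefficients and a point mass at zero on the rest. As a penalty, this prior gives back OLS on the original covariates. In two stages it gives

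$$\hat\beta_{\rm 2REG}\ =\ \arg\min_b\ \big(\hat\gamma-(b,0)\big)^T\hat C^{-1}\big(\hat\gamma-(b,0)\big), \tag{1}$$

where $\hat C$ is computed from a fixed number of contiguous folds. Our main result is a dichotomy, governed by an explicit information matrix $\mathcal I$. If $\mathcal I$ is nonsingular, then (1) is root-$n$ consistent for large enough $q$, however slowly OLS converges. Its limit law approaches the optimal $\mathcal N(0,\mathcal I^{-1})$ as features and folds are added. If $\mathcal I$ is singular, no estimator is locally uniformly root-$n$ consistent.

To see the mechanism, let $\xi_t$ and $\varepsilon_t$ be independent standard Gaussian series with autocovariances decaying as $h^{-0.3}$, and let $X_t=e^{\xi_t}-e^{1/2}$. The error of OLS is of order $n^{-0.3}$. Yet $\xi_t^3-3\xi_t$ is a function of $X_t$, it is correlated with $X_t$, and its product with $\varepsilon_t$ has summable autocovariances. It is therefore a root-$n$ instrument. In practice such an instrument is unknown, and a fixed error in it generally brings a slow rate back. Moreover, the long-run covariance matrix from which one would normally learn it is infinite. We show that finitely many folds nevertheless determine it accurately enough.

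The closest work on rates is that of Robinson and Hidalgo [19], whose root-$n$ estimators downweight low frequencies and rely on strict exogeneity. Narrow-band estimators [14] converge more slowly. On efficiency, Chamberlain [8] treats conditional moment restrictions for independent data, and Carrasco and Florens [7] treat Markov data. Sueishi [20] recently treated finitely many unconditional restrictions for strongly mixing data, assuming a root-$n$ central limit theorem for the whole moment vector. That assumption fails here. We know of no earlier root-$n$ estimator or efficiency bound for this long memory problem under contemporaneous exogeneity.

Several ingredients are borrowed. Estimator (1) is a generalized method of moments estimator [11], and Cragg [9] used superfluous features to gain efficiency under heteroscedasticity. Our variance correction is Rao's covariance adjustment [17], which Hwang and Sun [12] developed for weakly dependent moments. Moments with several rates of convergence appear in Antoine and Renault [1]. The limit theory builds on [2, 4, 10, 21], and on the asymptotic independence of short and long memory sums [3, 15]. The exceptional role of the normal law recalls Reiersøl's theorem on errors in variables [18].

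Section 2 introduces the time series problem and computes the information in examples. Section 3 defines the estimator and gives its limit law. Section 4 gives the efficiency bound. The longer proofs are in the appendices.

## 2 Time Series Problem

We observe $(X_t,y_t)$ for $t=1,\dots,n$, where $X_t\in\mathbb R^p$ and

$$y_t=X_t^T\beta+\varepsilon_t,\qquad \mathbb E[\varepsilon_t|X_t]=0,\qquad (X_t,\varepsilon_t)=\Phi(\xi_t). \tag{2}$$

Here $\Phi$ is measurable and $\xi_t\in\mathbb R^m$ is a centered stationary Gaussian process. None of $\Phi$, $m$ and the law of $\xi$ is known. Write $\Gamma_h=\mathbb E\xi_h\xi_0^T=\int_{-\pi}^{\pi} e^{ih\lambda}F(\lambda)\,d\lambda/2\pi$.

Each coordinate of $\xi$ has an exponent $\alpha_i\in(0,1)\cup\{2\}$. The coordinate is *long* if $\alpha_i<1$ and *short* otherwise. The *weight* of a multi-index $k$ is $w(k)=\sum_i k_i\alpha_i$. We assume throughout:

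1. $|\Gamma_h(i,j)|\le C(1+|h|)^{-(\alpha_i+\alpha_j)/2}$, and no multi-index has weight exactly one.
2. $F$ is continuous on the circle away from zero, and $cD\preceq F\preceq CD$, where $D(\lambda)=\mathrm{diag}(|\lambda|^{\min(\alpha_i,1)-1})$.
3. $X$ and $\varepsilon$ have finite fourth moments, $\mathbb EXX^T$ is invertible, and $\varsigma^2(X):=\mathbb E[\varepsilon^2|X]\ge c$.

The letters $c,C$ denote positive constants, and we omit the time index at time zero.

For instance, $\xi$ may be a stable vector autoregression with nonsingular innovations, with independent fractional noises added to some coordinates. The model allows heteroscedasticity, random effects, and correlation of the noise with both past and future covariates.

Let $\varphi$ be the density of $\xi_0$ and put $H_k=(-1)^{|k|}\partial^k\varphi/\varphi$. Define the Wick monomials $W_k$ by $\exp(u^Tx-u^T\Gamma_0u/2)=\sum_ku^kW_k(x)/k!$. A square-integrable function $g(\xi_0)$ of mean zero expands as

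$$g=\sum_{k\ne0}\mathbb E[gH_k]\,W_k/k!.$$

The terms of degree $N$ form its $N$-th *chaos*, and different chaoses are uncorrelated at all lags. By Wick's formula,

$$|\mathbb E\,W_k(\xi_h)W_{k'}(\xi_0)|\le C_{k,k'}(1+|h|)^{-(w(k)+w(k'))/2}. \tag{3}$$

Call $k$ *slow* if $0<w(k)<1$. There are finitely many slow multi-indices, and they involve long coordinates only. Call $g$ *fast* if $\mathbb E[gH_k]=0$ for all slow $k$. The *order* of $g$ is one if $g$ is fast, and otherwise it is the least $w(k)$ with $\mathbb E[gH_k]\neq0$.

**Lemma 1.** *If $g$ is fast, then $\sum_h|\mathrm{Cov}(g(\xi_0),g(\xi_h))|\le C\,\mathbb Eg^2$ and*

$$\sigma^2(g):=\sum_h\mathrm{Cov}(g(\xi_0),g(\xi_h))\ \ge\ c\,\mathbb Eg^2 .$$

The proof is in appendix A. By the lemma and (3), the sample mean of a function of order $w$ is $O_p(n^{-w/2})$.

An *instrument* is an element of the Hilbert space $\mathcal H=\{z:\mathbb E\,z(X)^2\varepsilon^2<\infty\}$. We call $z$ fast if $z\varepsilon=z(X)\varepsilon$ is fast. Fix linearly independent features $z_1,z_2,\dots$ with finite fourth moments and dense span in $\mathcal H$, beginning with the $p$ covariates. One may continue the list with sines and cosines of rational frequencies, deleting redundant ones.

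**Definition 1.** The *information* is the symmetric matrix $\mathcal I$ given by

$$v^T\mathcal Iv=\sup\big\{\,2\,\mathbb E[z(X)X^Tv]-\sigma^2(z\varepsilon)\ :\ z\in\mathcal H\text{ fast}\,\big\}.$$

The matrix $\mathcal I_q$ is defined likewise, with $z$ restricted to the span of $z_1,\dots,z_q$.

Put $J_k(x)=\mathbb E[\varepsilon H_k|X=x]$, and let $\mathcal J$ be the span of $J_k$ over the slow $k$.

**Lemma 2.** *The matrix $\mathcal I$ is finite, and $\mathcal I_q\uparrow\mathcal I$. Moreover, $\mathcal Iv=0$ if and only if the function $v^Tx$ belongs to $\mathcal J$.*

*Proof.* The fast instruments are the common kernel of the finitely many continuous functionals $z\mapsto\mathbb E[zJ_k]$. By lemma 1, $\sigma(z\varepsilon)$ is an equivalent Hilbert norm on this kernel. The functional $z\mapsto\mathbb E[zX^Tv]$ is continuous by assumption 3, and $v^T\mathcal Iv$ is its squared dual norm on the kernel. It vanishes there exactly when it is a linear combination of the defining functionals. Finally, a dense subspace meets a closed subspace of finite codimension in a dense subset of it, so $\mathcal I_q\uparrow\mathcal I$. ∎

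Long memory thus removes only finitely many directions from the space of instruments. We give three examples. The first shows that these directions rarely contain a covariate.

**Proposition 3.** *Suppose $\Phi$ is a linear function of the long coordinates plus an arbitrary function of the short ones. If no nonzero linear combination of the covariates is Gaussian or constant, then $\mathcal I$ is nonsingular, whatever the exponents are.*

*Proof.* Let $\chi(s)=\mathbb Ee^{isv^TX}$. For slow $k$, integration by parts along the long coordinates gives

$$\mathbb E[e^{isv^TX}J_k(X)]=\mathbb E\,\partial^k\big(e^{isv^TX}\varepsilon\big).$$

Both $X$ and $\varepsilon$ have constant derivatives in these coordinates, and $\mathbb E[e^{isv^TX}\varepsilon]=0$. The right side is therefore a polynomial in $s$ times $\chi(s)$. If $v^Tx\in\mathcal J$, then $\chi'$ is a polynomial times $\chi$, so $\chi$ is the exponential of a polynomial. By Marcinkiewicz's theorem [13], such a characteristic function is that of a Gaussian or a constant. ∎

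The second example is a transformed Gaussian covariate.

**Proposition 4.** *Let $p=1$ and $m=2$, with independent latent coordinates having autocovariances $r_h$ and $c_h$, where $r_0=1$. Let $\varepsilon_t=\xi_{t2}$ and $X_t=\psi(\xi_{t1})$, where $\psi$ is injective and has coefficients $a_k$ in the orthonormal Hermite basis. Then*

$$\mathcal I=\sum_{k\ge0:\ k\alpha_1+\alpha_2>1}\ \frac{a_k^2}{\sum_hc_hr_h^k}.$$

*Proof.* The instruments are all the square-integrable functions of $\xi_{01}$. One with Hermite coefficients $b_k$ is fast exactly when $b_k=0$ for $k\alpha_1+\alpha_2<1$. In that case $\mathbb E[zX]=\sum_k a_kb_k$ and $\sigma^2(z\varepsilon)=\sum_kb_k^2\sum_hc_hr_h^k$. Maximize term by term. ∎

The information is positive whenever $\psi$ is not a polynomial. In the autoregressive case $r_h=\pi^{|h|}$ and $c_h=c_0\rho^{|h|}$, it equals

$$c_0^{-1}\sum_ka_k^2\,\frac{1-\pi^k\rho}{1+\pi^k\rho}.$$

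For $\psi(x)=x$ this is the reciprocal of the OLS variance in proposition 2 of [5]. The third example explains this coincidence, and treats the random effects of [5].

**Proposition 5.** *(a) If $\Phi$ is linear, then $\mathcal I=\mathcal I_p$. (b) If $\varepsilon_t=\varepsilon'_t+X_{t1}\xi_{tm}$, where the last latent coordinate is long and independent of the others, and $(X_t,\varepsilon'_t)$ is a function of the others, then $\mathcal I$ is singular.*

*Proof.* In (a), $\varepsilon$ is independent of $X$. If $z$ lies in the $N$-th chaos of $X$, then $z\varepsilon$ lies in chaos $N+1$ of $\xi$. Only $N=1$ contributes to $\mathbb E[zX]$, and discarding the other chaoses keeps $z$ fast without increasing $\sigma^2$. In (b), the multi-index $k=(0,\dots,0,1)$ is slow and $J_k(x)=x_1$. ∎

We now construct an estimator that extracts this information without knowing the latent structure.

## 3 2REG Regularization

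Fix $q\ge p$, and split the sample into $\Omega>q$ contiguous folds of length $\ell=n/\Omega$. By discarding fewer than $2\Omega$ observations, we take $\ell$ to be an even integer. Let $Z_t=(z_1(X_t),\dots,z_q(X_t))^T$, and put

$$\hat H=\frac1n\sum_tZ_tZ_t^T,\qquad \bar B=\frac1n\sum_tZ_tX_t^T,\qquad g_\omega(b)=\frac1\ell\sum_{t\in\text{fold }\omega}Z_t(y_t-X_t^Tb).$$

Let $\bar g(b)$ be the average of $g_\omega(b)$ over the folds, and let

$$S(b)=\sum_\omega\big(g_\omega(b)-\bar g(b)\big)\big(g_\omega(b)-\bar g(b)\big)^T.$$

Since $\bar g(b)=\hat H(\hat\gamma-(b,0))$, taking $\hat C=\hat H^{-1}M\hat H^{-1}$ in (1) amounts to minimizing $\bar g(b)^TM^{-1}\bar g(b)$.

**Covariance estimation.** As in [5], we use a fold covariance shrunk toward a multiple of $\hat H^{-1}$. The OLS residuals may be too inaccurate to resolve its smallest eigenvalues. We therefore iterate, and release the shrinkage as the fit improves.

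**Definition 2.** Start from $b_0=\hat\beta_{\rm OLS}$ and $s_0=1$. For $j=0,\dots,\lceil\log n\rceil$, set

$$M_j=S(b_j)+\Big(\frac{s_j}{\log n}\Big)^2\hat H,\qquad b_{j+1}=\arg\min_b\ \bar g(b)^TM_j^{-1}\bar g(b),$$

$$V_{j+1}=(\bar B^TM_j^{-1}\bar B)^{-1},\qquad s_{j+1}^2=\mathrm{tr}\,V_{j+1}.$$

Let $\hat\beta_{\rm 2REG}$, $\hat V$ and $\hat Q$ be the last minimizer, the last matrix $V_{j+1}$ and the last minimal value. Put

$$\nu=\Omega-1-q+p,\qquad \hat C_\beta=\frac{1+\Omega\hat Q}{\Omega\,\nu}\,\hat V.$$

These are well defined when $\hat H$ is invertible, an event of probability tending to one.

Let $\tau_q\le1$ be the largest number with the following property: the span of $z_1,\dots,z_q$ contains a $p$-vector of instruments $z$ with $\mathbb E[zX^T]=I$, such that each entry of $z\varepsilon$ has order at least $\tau_q$. Thus $n^{-\tau_q/2}$ is the rate of an oracle who knows the best instruments, and $n^{-\tau_p/2}$ is the rate of OLS. We have $\tau_q\ge\tau_p$, and $\tau_q=1$ exactly when $\mathcal I_q$ is nonsingular.

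**Theorem 6.** *For fixed $q\ge p$ and $\Omega>q$, the following hold as $n\to\infty$.*

1. $\hat\beta_{\rm 2REG}-\beta=O_p(n^{-\tau_q/2})$.
2. *If $\mathcal I_q$ is nonsingular, then for every $a\neq0$,*
$$\frac{a^T(\hat\beta_{\rm 2REG}-\beta)}{(a^T\hat C_\beta\,a)^{1/2}}\ \overset{d}{\longrightarrow}\ t_\nu .$$
3. *In that case, let $d_{n,\Omega}$ be the bounded Lipschitz distance between the law of $\sqrt n(\hat\beta_{\rm 2REG}-\beta)$ and $\mathcal N(0,\mathcal I_q^{-1})$. Then $\limsup_nd_{n,\Omega}\to0$ as $\Omega\to\infty$.*

The proof is in appendix B. Consistency outside our assumptions can be secured by returning OLS whenever the two estimators differ by more than $1/\log n$. This does not affect the theorem.

**Intercept.** An intercept typically cannot be estimated at rate root-$n$ when the noise has long memory, but the slopes can. Add an unknown constant to $y_t$, and suppose $1,z_1,z_2,\dots$ are linearly independent. Subtract the fold means from the response and the features, and apply definition 2. Let $w_0$ be the order of $\varepsilon$. Let $\mathcal J^+$ be spanned by $\mathcal J$, the constants, and the functions $\mathbb E[H_k|X=x]$ with $w(k)<1-w_0$.

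**Proposition 7.** *If no nonzero $v^Tx$ belongs to $\mathcal J^+$, then for all large $q$ and all $\Omega>q$ the slope estimator is root-$n$ consistent and satisfies part 2 of theorem 6. This holds in particular under the hypotheses of proposition 3.*

This is also proved in appendix B. We now show that $\mathcal I^{-1}$ cannot be improved upon.

## 4 Efficiency Bound

The statistical model in this section is the class of stationary ergodic processes satisfying contemporaneous exogeneity. The bound is computed at a process $P$ satisfying the assumptions of section 2. A loss $\mathcal L\ge0$ is *subconvex* if its sublevel sets are closed, convex and symmetric.

**Theorem 8.** *For every $\delta>0$ there is a family $(P_\theta)_{\theta\in\mathbb R^p}$ of stationary ergodic processes, not depending on $n$, with $P_0=P$ and the following properties.*

1. *$\mathbb E_\theta[y_t|X_t]=X_t^T(\beta+\theta)$. As $\theta\to0$, the law of $(X_t,y_t)$ converges to its law under $P$, in total variation and in second moments.*
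2. *Under $P_{h/\sqrt n}$, for every fast instrument $z$,*
$$n^{-1/2}\sum_tz(X_t)\big(y_t-X_t^T(\beta+h/\sqrt n)\big)\ \overset{d}{\longrightarrow}\ \mathcal N(0,\sigma^2(z\varepsilon)),$$
*and theorem 6 holds with $\beta+h/\sqrt n$ in place of $\beta$.*
3. *For every sequence of estimators $T_n$ and every subconvex loss,*
$$\sup_{A\subset\mathbb R^p\text{ finite}}\ \liminf_n\ \max_{h\in A}\ \mathbb E_{h/\sqrt n}\,\mathcal L\big(\sqrt n(T_n-\beta)-h\big)\ \ge\ \mathbb E\,\mathcal L\big(\mathcal N(0,(\mathcal I+\delta I)^{-1})\big).$$

Part 2 shows that the bound does not come from pathological alternatives: 2REG behaves under them as it does under $P$. The proof is in appendix C.

**Corollary 9.** *Exactly one of the following holds.*

1. *No nonzero $v^Tx$ belongs to $\mathcal J$. Then 2REG is root-$n$ consistent for all large $q$. Letting $n$, then $\Omega$, then $q$ tend to infinity, its normalized error tends in law to $\mathcal N(0,\mathcal I^{-1})$, which is the local asymptotic minimax bound.*
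2. *Some nonzero $v^Tx$ belongs to $\mathcal J$. Then for every $K$ and $\eta>0$ there is a family as in theorem 8 over which every estimator errs by more than $K/\sqrt n$ with worst-case limiting probability at least $1-\eta$.*

*Proof.* Combine lemma 2 with theorems 6 and 8. In the second case take $\mathcal L(x)=1\{|x|>K\}$ and $\delta$ small. ∎

By proposition 5, the preference for OLS is fully justified for centered jointly Gaussian data. There, either OLS is efficient or the root-$n$ rate is out of reach. By propositions 3 and 4, it can cost a power of $n$ for other data.

These results are pointwise in $P$. We do not give a data-driven rule for increasing $q$ and $\Omega$, and we do not claim that the rate $n^{-\tau_q/2}$ is optimal when $\mathcal I$ is singular.

## A Limit Theory for Fold Averages

*Proof of lemma 1.* Let $\rho_h=\|\Gamma_0^{-1/2}\Gamma_h\Gamma_0^{-1/2}\|$. This is at most one and decays polynomially. The $N$-th chaos $g_N$ of $g$ satisfies $|\mathrm{Cov}(g_N(\xi_0),g_N(\xi_h))|\le\rho_h^N\,\mathbb Eg_N^2$. This handles all chaoses above a fixed degree. The others lie in a finite-dimensional space spanned by monomials of weight above one, to which (3) applies.

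By assumption 2 we may write $\xi=\xi'+\zeta$, where $\zeta$ is white noise with covariance $c\Gamma_0$, independent of $\xi'$. Then

$$\mathrm{Var}\sum_{t\le n}g(\xi_t)\ \ge\ \mathbb E\,\mathrm{Var}\Big(\sum_{t\le n}g(\xi_t)\Big|\xi'\Big)=n\sum_N\big(1-(1-c)^N\big)\mathbb Eg_N^2\ \ge\ cn\,\mathbb Eg^2. \tag{4}$$

∎

The next lemma adapts results of [2, 3, 4, 15] to several exponents and bounded weights. It uses only assumption 1 and the invertibility of $\Gamma_0$.

**Lemma 10.** *Let $U_n$ be a vector with entries of the form $n^{-1/2}\sum_{t\le n}c_{nt}g(\xi_t)$, with $g$ fast. Let $R_n$ be a vector with entries of the form $n^{w(k)/2-1}\sum_{t\le n}c_{nt}W_k(\xi_t)$, with $k$ slow. The constants $c_{nt}$ are bounded and may differ between entries. If $\mathrm{Cov}(U_n)\to\Sigma$, then $(U_n,R_n)$ is tight, and in every subsequential limit $U\sim\mathcal N(0,\Sigma)$ is independent of $R$.*

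*Proof.* Tightness follows from (3) and lemma 1. Let $u$ and $r$ be fixed linear combinations of the entries of $U_n$ and $R_n$. It suffices to show

$$\mathbb Ee^{iu+ir}-e^{-\mathrm{Var}(u)/2}\,\mathbb Ee^{ir}\to0. \tag{5}$$

By the first bound in lemma 1, we may truncate each $g$ to a finite sum of monomials of weight above one.

We use Gaussian integration by parts and the product formula [16, chapter 2]. For centered polynomials $u,u'$ in a Gaussian process, let $G(u,u')=\langle Du',-DL^{-1}u\rangle$, with $D$ the Malliavin derivative and $L$ the Ornstein–Uhlenbeck generator. Integration by parts gives

$$\frac{d}{ds}\mathbb Ee^{isu+ir}=-\mathbb E\big[(sG(u,u)+G(u,r))\,e^{isu+ir}\big],\qquad \mathbb E\,G(u,u)=\mathrm{Var}(u).$$

Hence (5) follows if $\mathrm{Var}\,G(u,u)\to0$ and $\mathbb E\,G(u,r)^2\to0$.

Take a normalized sum of a monomial of weight $w>1$, and another of a monomial of weight $w'$. Put $\bar w=\min(w',1)$. By the product formula, their $G$ is a finite linear combination of contractions. Each contraction pairs some factors of the first monomial, of weight $a>0$, with factors of the second, of weight $a'>0$. Writing $\langle t\rangle=1+|t|$, its second moment is at most

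$$Cn^{\bar w-3}\sum_{t,s,t',s'\le n}\langle t-s\rangle^{-\frac{a+a'}2}\langle s-s'\rangle^{-(w'-a')}\langle s'-t'\rangle^{-\frac{a+a'}2}\langle t'-t\rangle^{-(w-a)}. \tag{6}$$

The sum runs over a four-cycle, whose edges $e$ carry exponents $x_e\ge0$. Bound the factor of the longest edge using the length of the second longest. Then sum over a base point, the two shortest edges, and the second longest edge. The sum is at most $Cn^\kappa\log^3n$, where

$$\kappa=\max\Big\{1,\ \max_{|E|\ge2}\Big(|E|-\sum_{e\in E}x_e\Big)\Big\}$$

and $E$ ranges over sets of edges.

The four exponents add up to $w+w'>1+\bar w$. Any three add up to at least $\min\{(w+w')/2,\ w'+a,\ w+a'\}>\bar w$. Any two add up to more than $\bar w-1$, unless $\bar w=1$, $a=w$ and $a'=w'$. Outside this exception, $\kappa<3-\bar w$ and (6) tends to zero. The exception is the complete contraction of two fast monomials, which is a constant. ∎

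The slow sums need not converge under our assumptions. We only need their limit points to be nondegenerate. For slow $k$ put

$$R_{\omega k}=\ell^{w(k)/2-1}\sum_{t\in\text{fold }\omega}W_k(\xi_t).$$

**Lemma 11.** *Every subsequential limit of $(R_{\omega k})$ has the law of $(P_{\omega k}(\eta_\omega))$. Here $\eta_1,\dots,\eta_\Omega$ are independent standard normal vectors indexed by the long coordinates. The $P_{\omega k}$ are random polynomials, independent of these vectors, of the form $c^{|k|}\eta^k$ plus terms of lower degree. Their coefficients have second moments at most $C$. The constants $c,C$ do not depend on $\Omega$ or on the subsequence.*

*Proof.* Let $f$ be the sequence equal to $f_\omega$ on fold $\omega$ and zero outside the sample. Its Fourier transform satisfies

$$|\hat f(\lambda)|^2\le C\min(\ell^2,\lambda^{-2})\,\Big|\sum_\omega f_\omega e^{i\omega\ell\lambda}\Big|^2 .$$

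Integrating over consecutive periods of the last factor gives, for $0<\alpha<1$,

$$\int|\hat f|^2|\lambda|^{1-\alpha}d\lambda\ \le\ C\ell^\alpha\sum_{j\ge1}j^{-1-\alpha}\sum_\omega f_\omega^2 .$$

By Parseval and Cauchy–Schwarz, every sequence $a$ supported on the sample therefore satisfies

$$\ell^{-\alpha}\sum_\omega\Big(\sum_{t\in\text{fold }\omega}a_t\Big)^2\ \le\ C\int|\hat a|^2|\lambda|^{\alpha-1}d\lambda.$$

By assumption 2, the covariance of the long coordinates thus dominates that of small independent level shifts in the folds. So we may write

$$\xi_{ti}=\xi'_{ti}+c\,\ell^{-\alpha_i/2}\eta_{\omega i}\qquad(t\in\text{fold }\omega),$$

with $\xi'$ centered Gaussian and independent of $\eta$. The binomial formula for Wick products gives

$$R_{\omega k}=\sum_{j\le k}\binom kj c^{|j|}\,\mathrm{He}_j(\eta_\omega)\,R'_{\omega,k-j}.$$

Here $\mathrm{He}_j$ are the monic Hermite polynomials, $R'$ is formed from the Wick products of $\xi'$, and $R'_{\omega0}=1$. Since $R'_{\omega k}=\mathbb E[R_{\omega k}|\xi']$, its second moment is bounded by (3). Pass to a further subsequence along which $R'$ converges. ∎

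## B Proofs for 2REG Regularization

*Proof of theorem 6.* Write $S=S(\beta)$, $g_\omega=g_\omega(\beta)$ and $\bar g=\bar g(\beta)$.

**The fold averages.** The estimator is unchanged by a change of basis in the span of the features. By Gaussian elimination, choose a basis consisting of a basis of the fast instruments, followed by instruments that are not fast. Let $w_i$ be the order of $z_i\varepsilon$. We can arrange that the leading coefficient vectors $(\mathbb E[z_iJ_k])_{w(k)=w_i}$ are linearly independent among instruments of the same order $w_i<1$.

Let $\Lambda=\mathrm{diag}(\ell^{w_i/2})$. The fast entries of $\Lambda g_\omega$ have a nonsingular limiting covariance and are asymptotically uncorrelated across folds, by lemma 1. The other entries equal linearly independent linear forms in $R_\omega$, up to $o_p(1)$.

Let $(G_\omega)$ be a subsequential limit of $(\Lambda g_\omega)$, represented by lemmas 10 and 11. Given the random polynomials, the $G_\omega$ are independent. Every nonzero linear function of $G_\omega$ is then a nonconstant polynomial in a nondegenerate normal vector, so $G_\omega$ gives no mass to any affine hyperplane. As $\Omega>q$, the centered Gram matrix of the $G_\omega$ is almost surely invertible. This holds for every subsequential limit, hence

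$$\bar g^TS^{-1}\bar g=O_p(1),\qquad\|S^{-1}\|=O_p(n). \tag{7}$$

**The iteration.** Let $A^TZ_t$ be the instruments in the definition of $\tau_q$. Then $A^T\bar B\to I$ in probability, and $\mathrm{tr}(A^TSA)=O_p(n^{-\tau_q})$. Let $B_\omega$ be the average of $Z_tX_t^T$ over fold $\omega$. The entries of $ZX^T$ are square-integrable, so

$$\delta_n:=\Big(\sum_\omega\|B_\omega-\bar B\|^2\Big)^{1/2}=O_p(n^{-c}).$$

Work on an event where these stochastic bounds and (7) hold with a constant $K\ge1$, where $|b_0-\beta|\le1$, and where $\hat H$ and $A^T\bar B$ are close to their limits. Its probability is arbitrarily close to one for large $K$ and $n$.

We claim that $|b_j-\beta|\le2Ks_j$ for all $j$. This holds for $j=0$. Suppose it holds for $j$, and put $\kappa_j=s_j/\log n$. For every vector $x$,

$$\big|(x^TS(b_j)x)^{1/2}-(x^TSx)^{1/2}\big|\le\delta_n|b_j-\beta|\,|x|=o(1)\,\kappa_j(x^T\hat Hx)^{1/2}.$$

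Hence, as quadratic forms and uniformly in $j$,

$$M_j=(1+o(1))(S+\kappa_j^2\hat H). \tag{8}$$

Since $b_{j+1}-\beta=V_{j+1}\bar B^TM_j^{-1}\bar g$, Cauchy–Schwarz gives

$$|b_{j+1}-\beta|\le s_{j+1}(\bar g^TM_j^{-1}\bar g)^{1/2}\le2Ks_{j+1},$$

which proves the claim.

The Gauss–Markov inequality $V_{j+1}\preceq(A^T\bar B)^{-1}A^TM_jA(\bar B^TA)^{-1}$ and (8) now give

$$s_{j+1}^2\le CKn^{-\tau_q}+Cs_j^2/\log^2n .$$

Thus $s_j^2\le C'Kn^{-\tau_q}$ for all $j\ge\log n$, and part 1 follows. If $\tau_q=1$, the last $\kappa_j^2$ is $o(1/n)$. By (7) and (8), the last weight matrix is then $(1+o_p(1))S$ as a quadratic form.

**The Student limit.** Suppose $\mathcal I_q$ is nonsingular. Let $Z^f$ be the fast part of the basis, $B_f=\mathbb E[Z^fX^T]$, and $\Sigma_f$ the long-run covariance of $Z^f\varepsilon$. Then $\mathcal I_q=B_f^T\Sigma_f^{-1}B_f$.

Take $\mathcal I_q^{-1}B_f^T\Sigma_f^{-1}Z^f$ as the first $p$ basis elements, and complete the fast basis with instruments $x^TZ^f$ satisfying $B_f^Tx=0$. The two groups have zero long-run covariance. Write $G_\omega=(u_\omega,r_\omega)$ with $u_\omega\in\mathbb R^p$. By lemma 10, the $u_\omega$ are independent $\mathcal N(0,\mathcal I_q^{-1})$ vectors, independent of all the $r_\omega$.

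Moreover, $\ell^{-1/2}\Lambda\bar B\to(I,0)^T$, because $\ell^{(w_i-1)/2}\to0$ when $w_i<1$. Let $S_{uu},S_{ur},S_{rr}$ be the blocks of the centered Gram matrix of the $G_\omega$. Along the subsequence, jointly in law,

$$\sqrt\ell\,(\hat\beta_{\rm 2REG}-\beta)\to\bar u-S_{ur}S_{rr}^{-1}\bar r,\qquad \ell\hat V\to S_{uu}-S_{ur}S_{rr}^{-1}S_{ru},\qquad\hat Q\to Q:=\bar r^TS_{rr}^{-1}\bar r .$$

The first two limits are the intercept and the residual sum of squares in a regression of $u_\omega$ on $r_\omega$. Conditionally on the $r_\omega$, this is a normal linear model. The intercept is $\mathcal N(0,(\Omega^{-1}+Q)\mathcal I_q^{-1})$. The residual sum of squares is independent of it, and is Wishart with $\nu$ degrees of freedom and scale $\mathcal I_q^{-1}$. The ratio in part 2 therefore has limit $t_\nu$, whichever subsequence was chosen.

**Many folds.** Every limit law of $\sqrt n(\hat\beta_{\rm 2REG}-\beta)$ is conditionally $\mathcal N(0,(1+\Omega Q)\mathcal I_q^{-1})$. It remains to show that $\Omega Q\to0$ in probability as $\Omega\to\infty$, uniformly over subsequential limits.

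By (3) and Fatou's lemma, $\mathbb E|\bar r|^2\le C\Omega^{-c}$. Call a fold good if all its coefficients in lemma 11 are at most $K$ in absolute value. At least half the folds are good, with probability at least $1-C/K^2$.

Given the polynomials, the good $r_\omega$ are independent. By compactness, their fourth moments are at most $C_K$ and their second moment matrices are at least $c_KI$. Chebyshev's inequality gives $\sum_\omega r_\omega r_\omega^T\succeq c_K\Omega I/4$ with probability at least $1-C/K^2-o(1)$. Subtracting $\Omega\bar r\bar r^T$ shows that $\|\Omega S_{rr}^{-1}\|=O_p(1)$. Hence $\Omega Q=O_p(|\bar r|^2)\to0$. ∎

*Proof of proposition 7.* Demeaning allows us to assume $\mathbb Ez=0$ for every feature. The fold moment of $z$ at $\beta$ is now the fold average of $z\varepsilon$, minus the product of the fold averages of $z$ and $\varepsilon$. Expanding the three averages, it equals

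$$(\text{fold average of the fast part of }z\varepsilon)+\sum_{w<1}\ell^{-w/2}\,\Pi_w(z;R_\omega)+o_p(n^{-1/2}).$$

Here $\Pi_w$ is linear in $z$. As a polynomial in $R_\omega$, it has degree at most two, and each of its monomials has total weight $w$.

All the $\Pi_w$ vanish exactly when $z$ is orthogonal to $\mathcal J^+$. These instruments take the role of the fast ones. As in lemma 2, their covariances with $X$ span $\mathbb R^p$ once $q$ is large. Choose the remaining basis elements so that their leading polynomials are linearly independent.

The proof of parts 1 and 2 of theorem 6 applies, once we check that the limit rows avoid affine hyperplanes. Let $E(R)$ be the leading linear form of $\varepsilon$. If $\Pi_w$ is the first nonzero polynomial of $z$, then $\mathbb E[zH_k]=0$ for $w(k)<w-w_0$, so the quadratic part of $\Pi_w$ is divisible by $E(R)$. A nontrivial combination of leading polynomials thus has the form $a^TR+(b^TR)E(R)$ with $(a,b)\neq0$, where $b=0$ if $\varepsilon$ is fast.

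Apply lemma 11 to the $2\Omega$ half-folds. A nonzero linear form in $R_\omega$ becomes $P(\eta)+P'(\eta')$, where $P$ and $P'$ have the same nonconstant part of top degree. This settles the case $b=0$. If $b\ne0$, let $f$ and $f'$ be these top parts for $b^TR$ and $E(R)$. The terms of highest degree that involve both $\eta$ and $\eta'$ are $f(\eta)f'(\eta')+f'(\eta)f(\eta')$. This is nonzero, as is seen by setting $\eta'=\eta$. The combination is therefore nonconstant, as required.

For the last assertion, $\mathbb E[e^{isv^TX}H_k]$ is also a polynomial times $\chi(s)$ when $k$ is zero or slow. So the proof of proposition 3 applies to $\mathcal J^+$. ∎

## C Proof of the Efficiency Bound

We split off a finitely dependent component of $\xi$ that carries nearly all the information, and tilt it in blocks. Block tilting followed by stationarization is also the device of [20]. Here the tilt is conditional on the remainder of $\xi$, which keeps its long memory.

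**A finitely dependent component.** The entries of $F$ that involve a short coordinate have summable Fourier coefficients, so they are continuous. The inverse of the long block of $F$ tends to zero at the origin. Hence $F^{-1}$ extends continuously to $\lambda=0$. There it is block diagonal, with long block zero and short block equal to the inverse of the short block of $F(0)$.

The functions $F^{(j)}=(F^{-1}+I/j)^{-1}$ are thus continuous and positive definite. They increase strictly with $j$, and tend to $F$ away from zero. By Fejér's theorem, choose trigonometric polynomials $F_j$ with real Fourier coefficients and $F^{(j)}\preceq F_j\preceq F^{(j+1)}$.

By the matrix Fejér–Riesz theorem, $F_j$ is the spectral density of a moving average $\zeta_t=\sum_{i=0}^dA_ie_{t-i}$ of independent standard normal vectors. Write $\xi=\xi'+\zeta$, where $\xi'$ is independent of $e$ and has spectral density $F-F_j$. Define the bilinear form

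$$\sigma_j(g,g')=\sum_{|h|\le d}\mathbb E\,\mathrm{Cov}\big(g(\xi_0),g'(\xi_h)\,\big|\,\xi'\big),$$

so that $\sigma_j(g,g)=\lim_n n^{-1}\,\mathbb E\,\mathrm{Var}(\sum_{t\le n}g(\xi_t)|\xi')$.

Moving an independent summand from $\xi'$ to $\zeta$ cannot decrease the expected conditional variance. So $\sigma_j(g,g)$ increases with $j$. Comparison with white noise as in (4) gives, for $g$ of mean zero,

$$c\,\mathbb Eg^2\le\sigma_j(g,g)\le(2d+1)\,\mathbb Eg^2, \tag{9}$$

with $c$ independent of $j$.

**Lemma 12.** *For $g$ of mean zero, $\sigma_j(g,g)$ tends to $\sigma^2(g)$ if $g$ is fast, and to infinity otherwise.*

*Proof.* Clearly $\sigma_j(g,g)\le\sigma^2(g)$ for fast $g$. By independence of $\zeta$ and $\xi'$, $\sigma_j(g,g)$ is at least the long-run variance of $\mathbb E[g(\xi_t)|\zeta]$. Let $T_N$ be the symmetric coefficient tensor of the $N$-th chaos of $g$. That long-run variance equals

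$$\sum_{N\ge1}N!\int_{\lambda_1+\dots+\lambda_N=0}\big\langle T_N,\ F_j(\lambda_1)\otimes\dots\otimes F_j(\lambda_N)\,T_N\big\rangle, \tag{10}$$

where the integrals use normalized Haar measure. Each term is nonnegative and increases with $j$, so we may take limits term by term.

For $N=1$, the form of $F^{(j)}(0)$ shows that the limit is infinite if $T_1$ involves a long coordinate. Otherwise it is the long-run variance of the first chaos.

Let $N\ge2$. If $T_N$ has a nonzero slow entry $(i_1,\dots,i_N)$, then $F\succeq cD$ bounds the limit below by a positive multiple of $\int\prod_l|\lambda_l|^{\alpha_{i_l}-1}$. The integrand is homogeneous of degree less than $-(N-1)$ in $N-1$ variables, so the integral diverges.

If $T_N$ has no slow entry, the integral in (10) is a finite combination of convolutions of $N$ entries of $F_j$, evaluated at zero. Since $F_j\preceq CD$, these entries are bounded by $C|\lambda|^{a_l-1}$, with $0<a_l\le1$ and $a:=\sum_la_l>1$. By dominated convergence they tend to the entries of $F$ in $L^{p_l}$, where $1-1/p_l=a_l/a$. By Young's inequality the convolutions converge uniformly. The limit, multiplied by $N!$, is a continuous function whose Fourier coefficients are the summable autocovariances of the $N$-th chaos. Its value at zero is their sum. ∎

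**The least favorable instrument.** By (9) and the Riesz theorem, there is $z_j^*\in\mathcal H^p$ with

$$\sigma_j(z\varepsilon,z_j^*\varepsilon)=\mathbb E[z(X)X]\quad\text{for all }z\in\mathcal H. \tag{11}$$

Put $\mathcal I^{(j)}=\mathbb E[z_j^*X^T]$. Then $v^T\mathcal I^{(j)}v$ is the supremum of $2\mathbb E[zX^Tv]-\sigma_j(z\varepsilon,z\varepsilon)$ over all of $\mathcal H$, attained at $v^Tz_j^*$. It decreases to a limit $\iota\ge v^T\mathcal Iv$.

By (9) the maximizers are bounded in $\mathcal H$, so they have a weak limit point $z$. It satisfies $\mathbb E[zX^Tv]=\iota$. By monotonicity and weak lower semicontinuity, $\sigma_i(z\varepsilon,z\varepsilon)\le\iota$ for every $i$. Lemma 12 shows that $z$ is fast and $\sigma^2(z\varepsilon)\le\iota$, so $v^T\mathcal Iv\ge\iota$. Thus $\mathcal I^{(j)}\downarrow\mathcal I$.

Fix $j$ with $\mathcal I^{(j)}\prec\mathcal I+\delta I$, and put $g^*=z_j^*\varepsilon$. The matrix $\mathcal I^{(j)}$ is positive definite, because $\mathbb EXX^T$ is.

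**The family.** Cut the time axis into blocks of length $L>d$, with a uniformly random offset. For the block $\{1,\dots,L\}$ define

$$Y=\frac L{L-d}\sum_{t=d+1}^L\big(g^*(\xi_t)-\mathbb E[g^*(\xi_t)|\xi']\big),$$

and define $Y_i$ for the other blocks by translation. Given $\xi'$, $Y$ has mean zero and depends only on the innovations $e_t$ of its block. The matrix $\mathcal I^*=\mathbb EYY^T/L$ tends to $\mathcal I^{(j)}$ as $L\to\infty$. Fix $L$ with $0\prec\mathcal I^*\preceq\mathcal I+\delta I$. By (11),

$$\frac1L\sum_{t\in\mathbb Z}\mathbb E[z(X_t)\varepsilon_t\,Y]=\mathbb E[z(X)X]\quad\text{for all }z\in\mathcal H, \tag{12}$$

and only finitely many terms are nonzero.

Let $Y^\theta$ be $Y1\{4|\theta||Y|\le1\}$, centered conditionally on $\xi'$. Then $|\theta^TY^\theta|\le1/2$, and $Y^\theta\to Y$ in $L^2$ as $\theta\to0$. Keep the law of $\xi'$ and of the offset. Given these, draw the blocks of innovations independently, with densities $1+\theta^TY_i^\theta$ relative to their normal law. Define $\xi$, $X$, $\varepsilon$ and $y$ from them as before.

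Given the offset, this process is a factor of a mixing process under the shift by $L$. With the random offset it is therefore stationary and ergodic.

The vector $\xi_0$ involves at most two blocks. Its density $\varrho_\theta$ relative to its original law thus lies in $[1/4,9/4]$, and $\varrho_\theta=1+\theta^T\dot\varrho+o(|\theta|)$ in $L^2$. By (12), $\mathbb E[\varepsilon\dot\varrho|X]=X$. Hence the defect

$$r_\theta(X)=X^T\theta-\mathbb E_\theta[\varepsilon|X]=\frac{X^T\theta\ \mathbb E[\varrho_\theta-1|X]-\mathbb E[\varepsilon(\varrho_\theta-1-\theta^T\dot\varrho)|X]}{\mathbb E[\varrho_\theta|X]}$$

satisfies $\|r_\theta/\varsigma\|_2=o(|\theta|)$. Also $|r_\theta|\le|\theta||X|+9\varsigma$.

We remove the defect by a rare correction. Put $\pi_\theta=\min(1,|\theta||r_\theta|/\varsigma)$. Independently for each $t$, with probability $\pi_\theta(X_t)$, add $r_\theta(X_t)/\pi_\theta(X_t)$ to $y_t$. This defines $P_\theta$, and now $\mathbb E_\theta[y_t|X_t]=X_t^T(\beta+\theta)$ exactly.

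The correction has second moment at most $C\,\mathbb E[r_\theta^2+\varsigma|r_\theta|/|\theta|]$. This tends to zero, by dominated convergence and Cauchy–Schwarz with $\mathbb E\varsigma^4<\infty$. Part 1 of theorem 8 follows. Moreover $\mathbb E_\theta\pi_\theta=o(|\theta|^2)$. So for $\theta=h/\sqrt n$, with probability tending to one no observation is corrected, and we may ignore the correction below.

**Local asymptotic normality.** Reveal to the statistician $\xi'$, the offset, and the blocks of innovations that affect the sample. For $\theta=h/\sqrt n$ the log likelihood ratio is

$$\sum_i\log(1+\theta^TY_i^\theta)=h^T\Delta_n-\tfrac12h^T\mathcal I^*h+o_p(1),\qquad\Delta_n=n^{-1/2}\sum_iY_i.$$

Indeed, the differences $Y_i^\theta-Y_i$ are orthogonal across blocks and small in $L^2$. The sum of squares converges by the ergodic theorem, and the largest term tends to zero by uniform integrability.

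Now condition on the offset and apply lemma 10 to the Gaussian process $(\xi,\zeta)$, with the coordinates of $\zeta$ short. It satisfies assumption 1 and has a nonsingular marginal covariance. The conditional expectation $\mathbb E[W_k(\xi)|\xi']$ is the corresponding Wick monomial of $\xi-\zeta$. So every Wick monomial of $g^*-\mathbb E[g^*|\xi']$ contains a factor of $\zeta$, and this function is fast. Consequently $\Delta_n$ and the fast fold sums are jointly asymptotically normal, and asymptotically independent of the slow fold sums. In particular $\Delta_n\to\mathcal N(0,\mathcal I^*)$.

For such a likelihood expansion, the Hájek–Le Cam minimax theorem [22, theorem 3.11.5] bounds the left side of part 3 below by $\mathbb E\,\mathcal L(\mathcal N(0,\mathcal I^{*-1}))$. We apply it to $\min(\mathcal L,K)$, so that the correction can be ignored, and let $K\to\infty$. Since $\mathcal I^*\preceq\mathcal I+\delta I$, Anderson's lemma gives part 3.

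Finally, let $z$ be fast. By (12), the covariance of $\Delta_n$ with $\ell^{-1/2}\sum_{t\in\text{fold }\omega}z(X_t)\varepsilon_t$ tends to $\Omega^{-1/2}\mathbb E[zX]$. By Le Cam's third lemma, under $P_{h/\sqrt n}$ this sum is shifted by $\Omega^{-1/2}\mathbb E[zX^T]h$. The slow sums keep their subsequential limits and their independence from the fast ones. Evaluating the residuals at $\beta+h/\sqrt n$ cancels the shift, and has a negligible effect at the slow scales. All the $O_p$ and $o_p$ statements of appendix B persist by contiguity. This proves part 2, and completes the proof of theorem 8. ∎
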